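\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sh}{\mathsf{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

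\title{Least-Order Models for Hierarchical Control:\\
Exact Convexity for Scalar Outputs under Energy Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
This paper determines how small a reduced-order model (ROM) for hierarchical control of a discrete-time linear system can be. The system must track the ROM through an interface function, as certified by a simulation function (SF), and the ROM must reproduce the behavior of the system. Both requirements are measured by prescribed energy gains, and the number of ROM inputs is free. Although the ROM and the SF enter the design conditions bilinearly, we show that their joint design is convex when the output is scalar. For noise-free data and no disturbance, one semidefinite program per order is necessary and sufficient for a ROM of that order to exist. For noisy input--state data, a convex program remains exact among quadratic SFs once an inner-loop certificate is fixed. A computable choice of this certificate costs a factor $\sqrt2$ in the gains and the uncertainty radius, and nothing in the order. With $p$ outputs, the order is within a factor $p$ of the corresponding minimum, whereas exact minimization is NP-hard when the output is the full state. For known stable systems and effort gains of at least one, SFs in both directions are obtained at the same order with gains five times larger.
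\end{abstract}

\section{Introduction}
Hierarchical control replaces a high-dimensional system by a reduced-order model (ROM), synthesizes a controller for the ROM, and transfers it to the system through an interface function. A simulation function (SF) certifies the transfer by bounding the distance between the two outputs~\cite{GP09}. Since the cost of grid-based synthesis grows exponentially with the number of ROM states, the value of the approach depends on how small this number can be made.

Samari, Sandberg, Johansson, and Lavaei~\cite{Source} recently constructed ROMs, SFs, and interface functions from one noisy trajectory by semidefinite programming. In their method, the order and the dynamics of the ROM are chosen beforehand. Optimizing the dynamics would make the constraints bilinear, a difficulty that they regard as inherent in SF-based reduction. An unsatisfactory bound therefore leaves it open whether the order was too low or the dynamics were poorly chosen. We show that, for scalar outputs and energy gains, the bilinearity can be removed without conservatism.

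\textbf{Related Literature and Core Contribution.}
Three lines of work are relevant. The first constructs abstractions with SFs. Girard and Pappas~\cite{GP09} ask both that the system track the abstraction and that the abstraction retain the behavior of the system; approximate bisimulation~\cite{GP07} is a symmetric version of these requirements. Geometric and optimization-based constructions appear in~\cite{RZ,ZA,SAZ}, a connection with moment matching in~\cite{NSS}, a nonlinear theory in~\cite{NGS}, and data-driven conditions in~\cite{Source,Nonlinear}. The $(\gamma,\delta)$-similarity of~\cite{PSB} compares two \emph{given} systems by energy gains and is characterized by a linear matrix inequality (LMI). We measure closeness in the same spirit. We are not aware of a result in this line that finds the least order attaining a prescribed precision.

The second line seeks optimal ROMs driven by the \emph{same} input as the system. This problem is solved in the Hankel norm~\cite{Glover}. In the energy gain, that is, the $H_\infty$ norm, it is NP-hard already for scalar transfer functions~\cite{GH}.

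The third line obtains convexity by using squared magnitudes of polynomials as variables. This is exact for magnitude fitting~\cite{SLA} and gives a relaxation of $H_\infty$ reduction~\cite{SMD}; see also~\cite{KL} for a quasi-convex approach under interpolation constraints. We borrow this change of variables. Magnitudes alone, however, do not determine what a system can track. Section~\ref{sec:example} exhibits two systems with equal magnitude responses whose least ROM orders are $1$ and $n$.

Our main observation is that the tracking condition can be written in terms of the Gram matrix of the ROM denominator, and that \emph{the rank constraint on this matrix is redundant}. The reason is the classical minimum-energy-delay property of minimum-phase filters~\cite{OS}. With the number of ROM inputs left free, this gives the following results.
\begin{itemize}
\item For a scalar output, noise-free data, and no disturbance, a semidefinite program (SDP) decides whether a ROM of a given order exists, and constructs one (Corollary~\ref{cor:exact}). For stabilizable and detectable systems and stable ROMs, nonlinear, dynamic, or anticipative interfaces cannot lower the order (Proposition~\ref{prop:traj}).
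\item With noisy data and disturbances, a convex program is exact among quadratic SFs built on any fixed inner-loop certificate (Theorem~\ref{thm:main}). One certificate competes with all others, up to a factor $\sqrt2$ in the gains and the uncertainty radius (Theorem~\ref{thm:inner}).
\item With $p$ outputs, the same programs lose at most a factor $p$ in the order. When the output is the full state, deciding whether one ROM state suffices is NP-hard (Theorem~\ref{thm:hard}).
\item For known stable systems and effort gains of at least one, changing only the input matrix of the ROM yields SFs in both directions, with gains five times larger (Theorem~\ref{thm:bisim}).
\end{itemize}

\textbf{Notation.}
The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ denotes the $\ell_2$ norm of a sequence or the induced norm of a matrix. We take $\N=\{0,1,\dots\}$. A quadratic form and its real symmetric matrix share one symbol, and $Q[x]\coloneqq x^*Qx$ for real or complex $x$. Lists of vectors are stacked. The relations $\succ$ and $\succeq$ refer to the semidefinite order, $\otimes$ is the Kronecker product, and $H^\dagger$ is the pseudoinverse of $H$. A matrix or polynomial is Schur if its eigenvalues or roots lie in the open unit disc. Finally, $e_i$ is the $i$th unit vector and $\varphi_j(z)\coloneqq(1,z,\dots,z^j)$.

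\section{Problem Formulation}

\subsection{System and ROM Descriptions}
We use the system class of~\cite{Source}, with an output matrix that selects the variables appearing in the specification.

\begin{definition}
The system $\Sigma$ evolves according to
\begin{equation}
x^+=Ax+Bu+\theta v,\qquad y=Cx,
\end{equation}
with measured state $x\in\R^n$, input $u\in\R^m$, output $y\in\R^p$, and disturbance $v\in\R^n$. The matrix $S\coloneqq[B\ \ A]$ is unknown, while $C$ and the scale $\theta\ge0$ are given. The transfer matrix of $\Sigma$ is $C(zI-A)^{-1}B$.
\end{definition}

\begin{definition}
A ROM $\hat\Sigma=(\hat A,\hat B,\hat C)$ of order $\hat n\ge1$ evolves according to
\begin{equation}
\hat x^+=\hat A\hat x+\hat B\hat u,\qquad \hat y=\hat C\hat x,
\end{equation}
with $\hat x\in\R^{\hat n}$, $\hat y\in\R^p$, and an input $\hat u$ of any finite dimension. Its transfer matrix is $\hat G(z)\coloneqq\hat C(zI-\hat A)^{-1}\hat B$.
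\end{definition}

The ROMs in our main construction have as many inputs as states, as does the ROM in the case study of~\cite{Source}.

\subsection{Simulation Functions and Coverage}
Let $\DD$ be a compact set known to contain $S$. Fix an effort gain $\gamma>0$ and a closeness gain $\eps>0$.

\begin{definition}\label{def:SF}
A positive definite quadratic form $V(x,\hat x)$ is a $(\gamma,\eps)$-SF from $\hat\Sigma$ to $\Sigma$ if there is a linear interface function $u=K(x,\hat x,\hat u)$ such that
\begin{equation}\label{eq:SF}
V(x^+,\hat x^+)-V(x,\hat x)+\frac{|y-\hat y|^2}{\eps^2}+\frac{|u|^2}{\gamma^2}<|\hat u|^2+|v|^2
\end{equation}
for all $[B\ \ A]\in\DD$ and all $(x,\hat x,\hat u,v)\ne0$.
\end{definition}

Such a function gives a closeness guarantee of the kind used in~\cite{Source}, and also limits the control effort.

\begin{theorem}\label{thm:close}
Let $V$ be a $(\gamma,\eps)$-SF. There is $\kappa\in(0,1)$ such that every closed-loop trajectory with initial value $V_0$ of $V$ satisfies
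\begin{align}
|y(k)-\hat y(k)|^2&\le\eps^2\Big(\kappa^kV_0+\sum_{j<k}\kappa^{k-1-j}\big(|\hat u(j)|^2+|v(j)|^2\big)\Big),\quad k\in\N,\label{eq:point}\\
\frac{\|y-\hat y\|^2}{\eps^2}+\frac{\|u\|^2}{\gamma^2}&\le V_0+\|\hat u\|^2+\|v\|^2.\label{eq:energy}
\end{align}
\end{theorem}

\begin{proof}
Setting $\hat u=0$ and $v=0$ in~\eqref{eq:SF} shows that $|y-\hat y|^2\le\eps^2V(x,\hat x)$ for all states. Strictness and compactness of $\DD$ give $V(x^+,\hat x^+)\le\kappa V(x,\hat x)+|\hat u|^2+|v|^2$ for some $\kappa\in(0,1)$. Iteration yields~\eqref{eq:point}, and summing~\eqref{eq:SF} yields~\eqref{eq:energy}.
\end{proof}

An SF alone does not make a ROM useful, since a ROM with $\hat B=0$ that starts at rest never moves. We therefore add a quantitative version of the requirement in~\cite{GP09,NGS} that the ROM retain the behavior of the system. Below, a transfer matrix without poles on the unit circle acts on $\ell_2(\Z)$ by multiplication in the frequency domain.

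\begin{definition}\label{def:cover}
Fix $\gamma_c,\eps_c>0$, and let $G$ be a real rational matrix with $p$ rows and no poles on the unit circle. A ROM with Schur $\hat A$ \emph{covers} $G$ if, for every $u\in\ell_2(\Z)$, there is $\hat u\in\ell_2(\Z)$ with
\begin{equation}\label{eq:cover}
\frac{\|Gu-\hat G\hat u\|^2}{\eps_c^2}+\frac{\|\hat u\|^2}{\gamma_c^2}\le\|u\|^2 .
\end{equation}
\end{definition}

Thus each motion that $G$ produces with $\|u\|\le1$ is available to the ROM with $\|\hat u\|\le\gamma_c$, up to an error of at most $\eps_c$ at every time. No causality is imposed here, because a planner knows its motion in advance.

\begin{lemma}\label{lem:cover}
A ROM with Schur $\hat A$ covers $G$ if and only if
\begin{equation}\label{eq:FDI}
|G(z)^\top f|^2\le\gamma_c^2|\hat G(z)^\top f|^2+\eps_c^2|f|^2\qquad\text{for all }|z|=1,\ f\in\C^p.
\end{equation}
\end{lemma}

\begin{proof}
Let $F\coloneqq\gamma_c^2\hat G\hat G^*+\eps_c^2I$. By Parseval's identity and least squares at each frequency, the minimum over $\hat u$ of the left side of~\eqref{eq:cover} is the mean of $(G^*F^{-1}G)[u]$ over the unit circle. Coverage is therefore equivalent to $G^*F^{-1}G\preceq I$ on the circle, that is, to $GG^*\preceq F$.
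\end{proof}

Fix a family $\GG$ of transfer matrices as in Definition~\ref{def:cover}. We call a ROM \emph{valid} if it has a $(\gamma,\eps)$-SF and covers every $G\in\GG$. The problem is to find a valid ROM of least order. The principal choice of $\GG$ consists of the transfer matrices of all systems in $\DD$. One may instead use a model of the desired maneuvers, which is necessary when the system has poles on the unit circle.

\section{Data-Driven Methodology}

\subsection{Data Collection}
An experiment of length $T$ provides
\[
X=[x(0)\ \cdots\ x(T-1)],\quad U=[u(0)\ \cdots\ u(T-1)],\quad X_+=[x(1)\ \cdots\ x(T)].
\]
With $H\coloneqq[U^\top\ X^\top]^\top$, these satisfy $X_+=SH+W$ for an unknown disturbance matrix $W$. As in~\cite{Source}, we require bounded noise and rich data.

\begin{assumption}\label{as:noise}
$WW^\top\preceq\Delta$ for a known $\Delta\succeq0$.
\end{assumption}

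\begin{assumption}\label{as:rank}
$H$ has full row rank.
\end{assumption}

Both assumptions remain in force, and from now on
\[
\DD\coloneqq\{S:(X_+-SH)(X_+-SH)^\top\preceq\Delta\}.
\]
Put $S_0=[B_0\ \ A_0]\coloneqq X_+H^\dagger$, $\Xi\coloneqq(HH^\top)^{-1/2}$, and $\Lambda\coloneqq\Delta-X_+(I-H^\dagger H)X_+^\top$. Since $(X_+-S_0H)H^\top=0$, membership in $\DD$ is equivalent to $(S-S_0)HH^\top(S-S_0)^\top\preceq\Lambda$. Hence $\Lambda\succeq0$ and
\begin{equation}\label{eq:ball}
\DD=\{S_0+\Lambda^{1/2}\Upsilon\Xi:\|\Upsilon\|\le1\}.
\end{equation}
The proofs do not use that the data come from a single trajectory. A known system is thus the special case $H=I$, $X_+=S$, $\Delta=0$.

\subsection{Data-Driven ROM and SF Construction}
For $t=(\xi,g,f,\xi^+)\in\R^n\times\R^m\times\R^p\times\R^n$, define the data-dependent forms
\begin{align}
\cD[t]&\coloneqq|X_+^\top\xi-U^\top g-X^\top(\xi^+-C^\top f)|^2-\Delta[\xi],\\
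\cW_\lambda[t]&\coloneqq\eps^2|f|^2+\gamma^2|g|^2-\theta^2|\xi|^2+\lambda\cD[t].
\end{align}
The orthogonality used for~\eqref{eq:ball} also gives
\begin{equation}\label{eq:D}
\cD[t]=|H^\top q|^2-\Lambda[\xi],\qquad q\coloneqq(g,\,\xi^+-C^\top f)-S_0^\top\xi .
\end{equation}
We first characterize the SFs of a given ROM. The argument combines the S-lemma with duality, as in data-driven $H_\infty$ design~\cite{vW}.

\begin{lemma}\label{lem:dual}
Let $Y\succ0$. The form $V=Y^{-1}[x,\hat x]$ is a $(\gamma,\eps)$-SF if and only if there is $\lambda>0$ such that $Y\succ\diag(\theta^2I+\lambda\Lambda,0)$ and
\begin{equation}\label{eq:dual}
Y[\xi^+,\hat A^\top\hat\xi-\hat C^\top f]-Y[\xi,\hat\xi]+|\hat B^\top\hat\xi|^2<\cW_\lambda[t]\qquad\text{for all }(t,\hat\xi)\ne0.
\end{equation}
In this case $\hat A$ is Schur.
\end{lemma}

\begin{proof}
Fix $K$ and put $h\coloneqq(u,x)$. By~\eqref{eq:ball}, the possible successors of $x$ are $x^+=S_0h+\Lambda^{1/2}d+\theta v$ with $|d|\le|\Xi h|$. The strict S-lemma~\cite{PT} states that, if a form $Q_1$ takes a positive value, then $Q_0$ is negative at all nonzero points with $Q_1\ge0$ exactly when $Q_0+\tau Q_1\prec0$ for some $\tau\ge0$. Apply it to~\eqref{eq:SF} with $Q_1=|\Xi h|^2-|d|^2$. Points at which only $d$ is nonzero force $\tau>0$. With $\lambda=1/\tau$, condition~\eqref{eq:SF} therefore says that, for some $\lambda>0$, the map
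\[
(x,\hat x,\hat u,v,d)\longmapsto(x^+,\hat x^+,y-\hat y,u,h)
\]
is a strict contraction between the squared norms
\[
V(x,\hat x)+|\hat u|^2+|v|^2+\frac{|d|^2}\lambda
\quad\text{and}\quad
V(x^+,\hat x^+)+\frac{|y-\hat y|^2}{\eps^2}+\frac{|u|^2}{\gamma^2}+\frac{|\Xi h|^2}\lambda .
\]
Equivalently, its transpose is a strict contraction between the dual norms. Apply the transpose to $\omega=(\xi,\hat\xi,f,-g,q)$, where $q=(q_u,q_x)$, and set
\begin{align*}
L\omega&\coloneqq(A_0^\top\xi+q_x+C^\top f,\ \hat A^\top\hat\xi-\hat C^\top f,\ \hat B^\top\hat\xi),\qquad
N\omega\coloneqq B_0^\top\xi+q_u-g,\\
\varrho[\omega]&\coloneqq Y[\xi,\hat\xi]-\theta^2|\xi|^2-\lambda\Lambda[\xi]+\eps^2|f|^2+\gamma^2|g|^2+\lambda|H^\top q|^2 .
\end{align*}
The condition becomes
\begin{equation}\label{eq:transp}
\diag(Y,I)[(L+K^\top N)\omega]<\varrho[\omega]\qquad\text{for all }\omega\ne0 .
\end{equation}
It implies $\varrho\succ0$, which is the stated lower bound on $Y$. On $\ker N$ we may use $(t,\hat\xi)$ as coordinates, with $\xi^+\coloneqq A_0^\top\xi+q_x+C^\top f$. By~\eqref{eq:D}, the restriction of~\eqref{eq:transp} to $\ker N$ is exactly~\eqref{eq:dual}.

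Conversely, suppose that $\varrho\succ0$ and~\eqref{eq:dual} holds. Let $\Pi$ be the $\varrho$-orthogonal projector onto $\ker N$. The map $L\Pi-L$ vanishes on $\ker N$, so
\begin{equation}\label{eq:interface}
L\Pi-L=K^\top N
\end{equation}
for some $K$. This $K$ satisfies~\eqref{eq:transp}, since $\varrho[\Pi\omega]\le\varrho[\omega]$. Finally, \eqref{eq:dual} with $t=0$ is a strict Lyapunov inequality for $\hat A^\top$.
\end{proof}

The next definition isolates the part of an SF that handles disturbances and model uncertainty. Like the feedback LMI in~\cite{Source}, it does not involve the ROM.

\begin{definition}\label{def:cert}
An \emph{inner-loop certificate} is a pair $(\bar P,\lambda)$ with $\lambda>0$ that satisfies the LMIs
\begin{equation}\label{eq:cert}
\bar P\succeq\theta^2I+\lambda\Lambda,\qquad
\cQ[t]\coloneqq\cW_\lambda[t]+\bar P[\xi]-\bar P[\xi^+]\ge0\quad\text{for all }t.
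\end{equation}
An SF $Y^{-1}[x,\hat x]$ is \emph{built on} $(\bar P,\lambda)$ if $Y\succ\diag(\bar P,0)$ and~\eqref{eq:dual} holds with this $\lambda$.
\end{definition}

\begin{remark}\label{rem:cert}
Every SF is built on some certificate. Indeed, take $Y$ and $\lambda$ from Lemma~\ref{lem:dual}, and let $P_0[\xi]\coloneqq\min_{\hat\xi}Y[\xi,\hat\xi]$. Then $P_0\succ\theta^2I+\lambda\Lambda$, and inserting the minimizer in~\eqref{eq:dual} gives $P_0[\xi^+]-P_0[\xi]<\cW_\lambda[t]$ for $t\ne0$. Hence $\bar P=(1-\delta)P_0$ works for small $\delta>0$. Fixing a certificate does not fix any gain of the interface. For $\bar P\succ0$, the condition $Y\succ\diag(\bar P,0)$ just means $V(x,0)<\bar P^{-1}[x]$ for $x\ne0$.
\end{remark}

Writing $Y=\diag(\bar P,0)+Y_1$, we see that a ROM has an SF built on $(\bar P,\lambda)$ exactly when some $Y_1\succ0$ satisfies
\begin{equation}\label{eq:reduced}
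Y_1[\xi^+,\hat A^\top\hat\xi-\hat C^\top f]-Y_1[\xi,\hat\xi]+|\hat B^\top\hat\xi|^2<\cQ[t]\qquad\text{for all }(t,\hat\xi)\ne0 .
\end{equation}
This inequality is not jointly convex in $Y_1$ and the ROM. To make it convex, we use the following form of the minimum-energy-delay property~\cite{OS}. It is an instance of the classical relation between spectral factors and storage functions~\cite{WT}. We identify a polynomial $a(z)=\sum_ia_iz^i$ with its coefficient vector.

\begin{lemma}\label{lem:factor}
For every $M\succ0$ of size $\ell+1$, there are $c>0$, a monic Schur polynomial $a$ of degree $\ell$, and a matrix $\Omega\succ0$ of size $\ell$ such that
\begin{equation}\label{eq:factor}
c\,aa^\top=M+\diag(0,\Omega)-\diag(\Omega,0).
\end{equation}
In particular, $c|a(z)|^2=M[\varphi_\ell(z)]$ for $|z|=1$.
\end{lemma}

\begin{proof}
Let $\Omega[r_0,\dots,r_{\ell-1}]$ be the minimum of $\sum_{k\ge0}M[r_k,\dots,r_{k+\ell}]$ over all square-summable scalar continuations $r_\ell,r_{\ell+1},\dots$. This is a positive definite quadratic form. By the principle of optimality,
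\[
M[r_0,\dots,r_\ell]+\Omega[r_1,\dots,r_\ell]-\Omega[r_0,\dots,r_{\ell-1}]
\]
has minimum zero over $r_\ell$, for all $r_0,\dots,r_{\ell-1}$. Its coefficient $c$ of $r_\ell^2$ is positive, so it equals $c(\sum_ia_ir_i)^2$ with $a_\ell=1$. This proves~\eqref{eq:factor}. Along the recursion $\sum_ia_ir_{k+i}=0$, the form $\Omega$ is a strict Lyapunov function, so $a$ is Schur. At $\varphi_\ell(z)$ with $|z|=1$, the two terms containing $\Omega$ cancel.
\end{proof}

The matrix $\Omega$ is a linear-quadratic optimal cost and can be computed from a Riccati equation of size $\ell$.

For an integer $\ell\ge1$, introduce free vectors $s_i=(\xi_i,g_i,f_i)$, $0\le i\le\ell$, and $\xi_{\ell+1}$. Write
\begin{gather*}
\zeta\coloneqq(s_0,\dots,s_\ell,\xi_{\ell+1}),\qquad t_i\coloneqq(s_i,\xi_{i+1}),\\
\zeta_-\coloneqq(s_0,\dots,s_{\ell-1},\xi_\ell),\qquad \zeta_+\coloneqq(s_1,\dots,s_\ell,\xi_{\ell+1}).
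\end{gather*}
We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:noise} and~\ref{as:rank} hold. Fix an inner-loop certificate $(\bar P,\lambda)$ and an integer $\ell\ge1$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There is a valid ROM with an SF built on $(\bar P,\lambda)$ such that the minimal polynomial of $\hat A$ has degree at most $\ell$.
\item[(ii)] There are matrices $M\succ0$, $Z\succeq0$, and $\cY\succ0$ that satisfy the following constraints, both linear in $(M,Z,\cY)$:
\begin{subequations}\label{eq:prog}
\begin{align}
\cY[\zeta_+]-\cY[\zeta_-]+Z[f_0,\dots,f_{\ell-1}]&<(M\otimes\cQ)[t_0,\dots,t_\ell]\label{eq:progA}\\
\intertext{for all $\zeta\ne0$, and}
M[\varphi_\ell(z)]\big(|G(z)^\top f|^2-\eps_c^2|f|^2\big)&\le\gamma_c^2\,Z[\varphi_{\ell-1}(z)\otimes f]\label{eq:progB}
\end{align}
\end{subequations}
for all $G\in\GG$, $|z|=1$, and $f\in\C^p$.
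\end{enumerate}
Given a solution of~\eqref{eq:prog}, take $c$ and $a$ from Lemma~\ref{lem:factor}. Let $A_a$ be the companion matrix with ones on the superdiagonal and last row $-(a_0,\dots,a_{\ell-1})$. Then (i) holds for the ROM of order $p\ell$ given by
\begin{equation}\label{eq:ROM}
\hat A=A_a^\top\otimes I_p,\qquad \hat B=(Z/c)^{1/2},\qquad \hat C=e_\ell^\top\otimes I_p .
\end{equation}
Consequently, the least feasible value $\ell_\star$ and the least order $\hat n_\star$ of a valid ROM with an SF built on $(\bar P,\lambda)$ satisfy
\begin{equation}\label{eq:order}
\ell_\star\le\hat n_\star\le p\,\ell_\star .
\end{equation}
In particular, $\hat n_\star=\ell_\star$ when $p=1$.
\end{theorem}

\begin{proof}
We prove the two implications in turn.

\emph{Step 1: (i) implies (ii).}
Let $Y_1\succ0$ satisfy~\eqref{eq:reduced}. Multiplying the minimal polynomial of $\hat A$ by a power of $z$ gives a monic Schur polynomial $a$ of degree $\ell$ with $a(\hat A)=0$. Hence
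\[
\Theta(z)\coloneqq-a(z)(zI-\hat A^\top)^{-1}\hat C^\top=\sum_{i<\ell}\Theta_iz^i
\]
is a polynomial matrix. Given $\zeta$, set
\[
t=(\xi,g,f,\xi^+)\coloneqq\sum_{i\le\ell}a_it_i,\qquad \hat\xi\coloneqq\sum_{i<\ell}\Theta_if_i .
\]
The pair $(\xi,\hat\xi)$ depends only on $\zeta_-$; write it as $E\zeta_-$. Comparing coefficients in $(zI-\hat A^\top)\Theta(z)=-a(z)\hat C^\top$ gives
\[
E\zeta_+=(\xi^+,\hat A^\top\hat\xi-\hat C^\top f).
\]
Choose $M\coloneqq aa^\top$ and $Z[f_0,\dots,f_{\ell-1}]\coloneqq|\hat B^\top\hat\xi|^2$. Since~\eqref{eq:reduced} is strict, there is $\delta>0$ such that, for all $\zeta$,
\begin{equation}\label{eq:margin}
Y_1[E\zeta_+]-Y_1[E\zeta_-]+Z[f_0,\dots,f_{\ell-1}]\le(M\otimes\cQ)[t_0,\dots,t_\ell]-\delta|t|^2 .
\end{equation}
Because $a$ is monic, the equations defining $g$, $f$, and $\xi^+$ can be solved for $g_\ell$, $f_\ell$, and $\xi_{\ell+1}$. Thus $(\zeta_-,t)$ determines $\zeta$, and $\zeta_+=\mathcal A\zeta_-+\mathcal Bt$ for a matrix $\mathcal A$ annihilated by $za(z)$. As $\mathcal A$ is Schur, a sufficiently small multiple $\cY_0\succ0$ of a strict Lyapunov matrix for $\mathcal A$ satisfies
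\[
\cY_0[\zeta_+]-\cY_0[\zeta_-]<|t|^2\qquad\text{for all }\zeta\ne0 .
\]
Together with~\eqref{eq:margin}, this proves~\eqref{eq:progA} for $\cY\coloneqq E^\top Y_1E+\delta\cY_0\succ0$.

For $|z|=1$ and $f\in\C^p$, we have
\begin{equation}\label{eq:mag}
M[\varphi_\ell(z)]=|a(z)|^2>0,\qquad Z[\varphi_{\ell-1}(z)\otimes f]=|a(z)|^2|\hat G(z)^\top f|^2 .
\end{equation}
Hence~\eqref{eq:progB} follows from Lemma~\ref{lem:cover}. To make $M$ definite, add $\delta'I$ to $M$ and $2\delta'\|\hat G\|_\infty^2I$ to $Z$. By~\eqref{eq:FDI}, the left side of~\eqref{eq:progB} grows by at most $(\ell+1)\delta'\gamma_c^2\|\hat G\|_\infty^2|f|^2$, while the right side grows by $2\ell\delta'\gamma_c^2\|\hat G\|_\infty^2|f|^2$. For small $\delta'>0$, the strict inequality~\eqref{eq:progA} also persists.

\emph{Step 2: (ii) implies (i).}
The constraints are homogeneous, so we may divide $(M,Z,\cY)$ by $c$ and assume that $c=1$ in~\eqref{eq:factor}. Since $t_0,\dots,t_{\ell-1}$ depend only on $\zeta_-$, we can define
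\[
\cY'[\zeta_-]\coloneqq\cY[\zeta_-]+(\Omega\otimes\cQ)[t_0,\dots,t_{\ell-1}].
\]
The signs $\Omega\succ0$ and $\cQ\succeq0$ ensure that $\cY'\succ0$. Taking the Kronecker product of~\eqref{eq:factor} with $\cQ$ and using~\eqref{eq:progA}, we obtain
\begin{equation}\label{eq:rounded}
\cY'[\zeta_+]-\cY'[\zeta_-]+Z[f_0,\dots,f_{\ell-1}]<\cQ\Big[\sum_{i\le\ell}a_it_i\Big]\qquad\text{for all }\zeta\ne0 .
\end{equation}
Thus $M$ has been replaced by the rank-one matrix $aa^\top$, with the same $Z$.

Now let $E\zeta_-\coloneqq(\sum_{i\le\ell}a_i\xi_i,\,-f_0,\dots,-f_{\ell-1})$. This map is onto because $a_\ell=1$. Therefore
\[
Y_1[\xi,\hat\xi]\coloneqq\min\{\cY'[\zeta_-]:E\zeta_-=(\xi,\hat\xi)\}
\]
is positive definite; explicitly, $Y_1=(E\cY'^{-1}E^\top)^{-1}$. Given $(t,\hat\xi)\ne0$, choose the minimizing $\zeta_-$ for $(\xi,\hat\xi)$. Then choose $g_\ell$, $f_\ell$, and $\xi_{\ell+1}$ so that $\sum_ia_it_i=t$. The resulting $\zeta$ is nonzero. For the ROM~\eqref{eq:ROM}, the relation $f_\ell=f-\sum_{i<\ell}a_if_i$ gives
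\[
E\zeta_+=(\xi^+,\hat A^\top\hat\xi-\hat C^\top f),\qquad Z[f_0,\dots,f_{\ell-1}]=|\hat B^\top\hat\xi|^2 .
\]
Since $Y_1[E\zeta_+]\le\cY'[\zeta_+]$, inequality~\eqref{eq:rounded} implies~\eqref{eq:reduced}. Hence the ROM has an SF built on $(\bar P,\lambda)$, and~\eqref{eq:interface} provides its interface function.

The identity $(zI-A_a)\varphi_{\ell-1}(z)=a(z)e_\ell$ and Lemma~\ref{lem:factor} show that~\eqref{eq:mag} holds for this ROM as well. Dividing~\eqref{eq:progB} by $|a(z)|^2$ gives~\eqref{eq:FDI}, so the ROM is valid. Moreover, $a(\hat A)=0$, which proves (i).

Finally, the first inequality in~\eqref{eq:order} follows from Step~1 and the Cayley--Hamilton theorem. The second follows from~\eqref{eq:ROM}.
\end{proof}

Constraint~\eqref{eq:progA} is a single LMI. Constraint~\eqref{eq:progB} is an infinite family of linear inequalities, for which we next give finite forms.

\begin{proposition}\label{prop:finite}
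(a) If $\GG$ is finite, then~\eqref{eq:prog} is equivalent to an SDP.

(b) Let $\GG$ consist of the transfer matrices of all systems in $\DD$, none of which has an eigenvalue on the unit circle. Replace~\eqref{eq:progB} by
\begin{equation}\label{eq:robust}
M[\varphi_\ell(z)]\big(|g|^2-\eps_c^2|f|^2\big)\le\gamma_c^2Z[\varphi_{\ell-1}(z)\otimes f]+M'[\varphi_\ell(z)]\,\cD[\xi,g,f,z\xi]
\end{equation}
for all $|z|=1$ and complex $(\xi,g,f)$, with a new variable $M'\succeq0$. The result is an SDP whose solutions satisfy~\eqref{eq:prog}. It is feasible whenever some ROM in Theorem~\ref{thm:main}(i) has a constant coverage multiplier, that is, a number $\mu\ge0$ with
\begin{equation}\label{eq:mult}
|g|^2<\gamma_c^2|\hat G(z)^\top f|^2+\eps_c^2|f|^2+\mu\cD[\xi,g,f,z\xi]\qquad\text{for all }|z|=1,\ (\xi,g,f)\ne0 .
\end{equation}
\end{proposition}

\begin{proof}
By the matrix Fej\'er--Riesz theorem, a Hermitian trigonometric polynomial matrix is positive semidefinite on the unit circle exactly when it has a positive semidefinite Gram matrix~\cite{Dum}. This is an LMI condition. It applies to~\eqref{eq:robust}, and to~\eqref{eq:progB} after clearing the denominator of each $G$.

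For $S\in\DD$, insert $\xi=(zI-A^\top)^{-1}C^\top f$ and $g=B^\top\xi=G(z)^\top f$ in~\eqref{eq:robust}. Then $\cD[\xi,g,f,z\xi]=|(X_+-SH)^\top\xi|^2-\Delta[\xi]\le0$, which gives~\eqref{eq:progB}. Conversely, multiplying~\eqref{eq:mult} by $|a(z)|^2$ in Step~1 gives~\eqref{eq:robust} with $M'=\mu aa^\top$. The inequality is strict, so it survives the final perturbation in that step.
\end{proof}

Without noise and disturbances, the certificate disappears from the problem.

\begin{corollary}\label{cor:exact}
Let $\Delta=0$ and $\theta=0$, and let $\GG$ be finite. Replace the right side of~\eqref{eq:progA} by
\[
\sum_{i,j=0}^{\ell}M_{ij}\big(\eps^2f_i^\top f_j+\gamma^2g_i^\top g_j\big)+\lambda'\sum_{i=0}^{\ell}\cD[t_i],
\]
where $\lambda'>0$ is a decision variable. If $p=1$, the resulting SDP is feasible if and only if a valid ROM of order at most $\ell$ exists. For general $p$, the bounds~\eqref{eq:order} hold with $\hat n_\star$ the least order among all valid ROMs.
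\end{corollary}

\begin{proof}
Here $\Lambda=0$ and $\cD\succeq0$. Thus $(0,\lambda)$ is a certificate for every $\lambda>0$, and every SF is built on one of these by Lemma~\ref{lem:dual}. For $M\succ0$,
\[
\lambda_{\min}(M)\,I\otimes\cD\preceq M\otimes\cD\preceq\lambda_{\max}(M)\,I\otimes\cD .
\]
Hence the new SDP is feasible exactly when~\eqref{eq:prog} is feasible for some certificate $(0,\lambda)$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

With noisy data, one auxiliary SDP replaces the search over certificates. Define the \emph{tightened problem} by substituting
\[
(\gamma/\sqrt2,\ \eps/\sqrt2,\ \Delta+\Lambda)\quad\text{for}\quad(\gamma,\eps,\Delta),
\]
while keeping $\theta$, $\GG$, $\gamma_c$, and $\eps_c$. This enlarges the ball~\eqref{eq:ball} by the factor $\sqrt2$.

\begin{theorem}\label{thm:inner}
Let $(\bar P,\lambda)$ maximize $\lambda$ among the certificates of the tightened problem. A maximizer exists if there is such a certificate and $C\Lambda\ne0$. Then $(\bar P,2\lambda)$ is a certificate of the original problem, and every ROM that is valid for the tightened problem has an SF for the original problem built on $(\bar P,2\lambda)$.

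Consequently, if the tightened problem has a valid ROM of order $r$, then Theorem~\ref{thm:main} with $(\bar P,2\lambda)$ yields a valid ROM of order at most $pr$ for the original problem.
\end{theorem}

\begin{proof}
Use primes for the tightened problem. Then $\Lambda'=2\Lambda$, and~\eqref{eq:D} gives
\[
\cW_{2\lambda}=\cW'_\lambda+\mathcal R,\qquad
\mathcal R[t]\coloneqq\tfrac12\big(\eps^2|f|^2+\gamma^2|g|^2\big)+\lambda|H^\top q|^2\ge0 .
\]
Hence $(\bar P,2\lambda)$ satisfies~\eqref{eq:cert}, and its form is $\cQ=\cQ'+\mathcal R\succeq\mathcal R$. Let $(Y,\lambda_1)$ describe an SF of the tightened problem as in Lemma~\ref{lem:dual}. By Remark~\ref{rem:cert} and maximality, $\lambda_1\le\lambda$. Therefore $\cW'_{\lambda_1}\preceq\mathcal R\preceq\cQ$, and~\eqref{eq:reduced} holds with $Y_1=Y$.

For existence, evaluate $\cQ'\succeq0$ at $t=(0,0,f,C^\top f)$ and at $t=(0,0,0,\xi^+)$. This gives $2\lambda C\Lambda C^\top\preceq C\bar PC^\top\preceq\frac12\eps^2I$ and $\bar P\preceq\lambda XX^\top$. If $C\Lambda\ne0$, the certificates with $\lambda$ at least any fixed positive value therefore form a compact set.
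\end{proof}

\section{Discussion}
The results in this section concern known systems without disturbance, so that $\DD=\{S\}$ and $\theta=0$.

\subsection{Feasibility Analysis}
Infeasibility in Corollary~\ref{cor:exact} is not caused by the restriction to quadratic SFs and static linear interfaces. This follows from a standard fact of full-information $H_\infty$ control~\cite{BB}, which we prove in the form needed here.

\begin{proposition}\label{prop:traj}
Let $(A,B)$ be stabilizable, $(A,C)$ detectable, and $\hat A$ Schur. A $(\gamma,\eps)$-SF exists if and only if there is $c<1$ with the following property. For every $\hat u\in\ell_2(\N)$, some input $u$ satisfies
\begin{equation}\label{eq:traj}
\|y-\hat y\|^2/\eps^2+\|u\|^2/\gamma^2\le c\|\hat u\|^2
\end{equation}
when both systems start at rest. Here $u$ may depend arbitrarily on the whole sequence $\hat u$.
\end{proposition}

\begin{proof}
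Necessity follows by summing~\eqref{eq:SF} with its strictness margin. For sufficiency, write $\chi=(x,\hat x)$. Detectability and stability of $\hat A$ show that $\|\chi\|$ is at most a constant times $\|\hat u\|$ along the trajectories in~\eqref{eq:traj}. We may thus add $\delta\|\chi\|^2$ to the left side, for small $\delta>0$, and replace $c$ by some $c_1<1$. Let $j(\chi,u)$ be the resulting stage cost, and let $\mathcal J(\chi,\hat u)$ be its least total over $u$ from the initial state $\chi$. By stabilizability, $\mathcal J$ is a bounded nonnegative quadratic form, and $\mathcal J(0,\hat u)\le c_1\|\hat u\|^2$. For $c_2\in(c_1,1)$, the function
\[
V(\chi)\coloneqq\sup_{\hat u\in\ell_2}\big(\mathcal J(\chi,\hat u)-c_2\|\hat u\|^2\big)\ge\delta|\chi|^2
\]
is therefore a finite quadratic form. Split $\hat u$ into its first value $\hat u_0$ and its tail $\hat u'$. For every $\hat u_0$,
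\[
V(\chi)+c_2|\hat u_0|^2\ge\sup_{\hat u'}\min_{u_0}\big(j(\chi,u_0)+\mathcal J(\chi^+,\hat u')-c_2\|\hat u'\|^2\big).
\]
The expression in parentheses is quadratic, strongly convex in $u_0$, and strongly concave in $\hat u'$, so it has a saddle point. The right side thus equals $\min_{u_0}(j(\chi,u_0)+V(\chi^+))$. The minimizer is linear in $(\chi,\hat u_0)$ and satisfies~\eqref{eq:SF}.
\end{proof}

\subsection{Simulation Functions in Both Directions}
Coverage lets the ROM anticipate the motion of the system, whereas approximate bisimulation~\cite{GP07} requires each system to follow the other causally. An SF from $\Sigma$ to $\hat\Sigma$ is defined by exchanging their roles in Definition~\ref{def:SF}. Let $n_{\rm bi}(\gamma,\eps)$ be the least order of a ROM with $(\gamma,\eps)$-SFs in both directions. Anticipation can be removed without adding a state.

\begin{theorem}\label{thm:bisim}
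Let $A$ be Schur, let $\GG=\{G\}$ contain only the transfer matrix of $\Sigma$, and let $\gamma_c=\gamma\ge1$ and $\eps_c=\eps$. If $(\hat A,\hat B,\hat C)$ is valid, then there is $\tilde B$ such that $(\hat A,\tilde B,\hat C)$ and $\Sigma$ have $(5\gamma,5\eps)$-SFs in both directions. For $p=1$, the value $\ell_\star$ of Corollary~\ref{cor:exact} satisfies
\[
n_{\rm bi}(5\gamma,5\eps)\le\ell_\star\le n_{\rm bi}(\gamma,\eps).
\]
\end{theorem}

\begin{proof}
We compare tracking costs, construct an intermediate cost, and realize it by a ROM.

\emph{Step 1: tracking costs.}
Let $\cT$ and $\hat\cT$ be the input--output operators of the two systems on $\ell_2(\N)$, and let $\sh$ be the unit delay. Put $\eta\coloneqq\eps/\gamma$, $c\coloneqq\gamma^2+1$, and
\[
\cK\coloneqq\cT\cT^*+\eta^2I,\quad \hat\cK\coloneqq\hat\cT\hat\cT^*+\eta^2I,\quad J\coloneqq\cK^{-1},\quad\hat J\coloneqq\hat\cK^{-1}.
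\]
Then $J[y]=\min_u(\|u\|^2+\eta^{-2}\|y-\cT u\|^2)$, and likewise for $\hat J$. Neither form increases when $y$ is delayed, and both dominate $\eta^{-2}|y(0)|^2$.

Let $J_0$ be the Toeplitz operator with symbol $\Psi^{-1}$, where $\Psi\coloneqq\hat G\hat G^*+\eta^2I$. It is the tracking cost of the ROM when the minimization is carried out on all of $\Z$, with $y$ extended by zero. Hence $J_0\preceq\hat J$ and $J_0[\sh y]=J_0[y]$. By~\eqref{eq:energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:op}
\hat\cT\hat\cT^*\preceq\gamma^2\cT\cT^*+\eps^2I,
\end{equation}
so $\hat\cK\preceq c\cK$. Coverage gives $GG^*+\eta^2I\preceq c\Psi$. The Toeplitz operator with symbol $(GG^*+\eta^2I)^{-1}$ is at most $J$, by the argument just used for $J_0$. We conclude that
\begin{equation}\label{eq:costs}
J\preceq c\hat J,\qquad J_0\preceq cJ .
\end{equation}

\emph{Step 2: an intermediate cost.}
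Using a parallel sum~\cite{AD}, define the quadratic form
\[
\tilde J[y]\coloneqq J_0[y]+\min_{y_1+y_2=y}\big((\hat J-J_0)[y_1]+(c+1)J[y_2]\big).
\]
The choices $y_2=0$ and $y_1=0$ give $J_0\preceq\tilde J\preceq\hat J$ and $\tilde J\preceq(2c+1)J$. Delaying a decomposition gives $\tilde J[\sh y]\le\tilde J[y]$.

At the minimizing decomposition, let $\alpha^2\coloneqq J_0[y]+(\hat J-J_0)[y_1]$ and $\beta^2\coloneqq J[y_2]$, so that $\tilde J[y]=\alpha^2+(c+1)\beta^2$. The triangle inequality and~\eqref{eq:costs} give $\hat J[y_1]^{1/2}\le\alpha+\sqrt c\,\beta$. It follows that
\[
J[y]^{1/2}\le\sqrt c\,\alpha+(c+1)\beta,\qquad |y(0)|/\eta\le\alpha+(\sqrt c+1)\beta .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:lower}
J\preceq(2c+1)\tilde J,\qquad |y(0)|^2\le3\eta^2\tilde J[y].
\end{equation}

\emph{Step 3: realization.}
Let $\tilde\cK\coloneqq\tilde J^{-1}$ and $\cO\hat x\coloneqq(\hat C\hat A^k\hat x)_{k\ge0}$. Let $E_0$ place a vector of $\R^p$ at time zero. The Toeplitz operator with symbol $\Psi$ equals $\hat\cK+\cO\hat P\cO^*$, where $\hat P$ is the controllability Gramian of the ROM. The inverse of a compression of a positive definite operator is at most the compression of its inverse. Therefore
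\[
\hat\cK\preceq\tilde\cK\preceq J_0^{-1}\preceq\hat\cK+\cO\hat P\cO^*,
\]
and so $\tilde\cK=\hat\cK+\cO\tilde P\cO^*$ for some matrix $\tilde P\succeq0$.

The inequality $\sh^*\tilde J\sh\preceq\tilde J$ says that $\tilde J^{1/2}\sh\tilde J^{-1/2}$ is a contraction. So is its adjoint, whence $\Gamma\coloneqq\tilde\cK-\sh\tilde\cK\sh^*\succeq0$. Moreover,
\[
\hat\cK-\sh\hat\cK\sh^*=\eta^2E_0E_0^*+\sh\cO\hat B\hat B^\top\cO^*\sh^*,\qquad \cO=E_0\hat C+\sh\cO\hat A .
\]
The range of $\Gamma$ thus lies in that of $[E_0\ \ \sh\cO]$. Hence $\Gamma=FF^*$ with $F=E_0\tilde D+\sh\cO\tilde B$ for some matrices $\tilde B$ and $\tilde D$. Let $\tilde\cT$ be the input--output operator of $(\hat A,\tilde B,\hat C)$. Since $\sh^{*k}\to0$ strongly,
\[
\tilde\cK=\sum_{k\ge0}\sh^k\Gamma\sh^{*k}=(\tilde\cT+\tilde D)(\tilde\cT+\tilde D)^* .
\]
The second bound in~\eqref{eq:lower} gives $\tilde D\tilde D^\top=E_0^*\tilde\cK E_0\preceq3\eta^2I$.

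\emph{Step 4: the two SFs.}
Note that $2c+1\le5\gamma^2$. For any $\hat u$, we have $\tilde J[(\tilde\cT+\tilde D)\hat u]\le\|\hat u\|^2$. Using~\eqref{eq:lower} and $J\preceq\eta^{-2}I$, we get
\[
J[\tilde\cT\hat u]^{1/2}\le(\sqrt{2c+1}+\sqrt3)\|\hat u\|\le4\gamma\|\hat u\| .
\]
For any $u$, we have $\tilde J[\cT u]\le(2c+1)\|u\|^2$. Hence $\cT u=(\tilde\cT+\tilde D)\hat u$ for some $\hat u$ with $\|\hat u\|^2\le5\gamma^2\|u\|^2$, and
\[
\|\hat u\|^2+\eta^{-2}\|\cT u-\tilde\cT\hat u\|^2\le4\|\hat u\|^2\le20\gamma^2\|u\|^2 .
\]
Thus~\eqref{eq:traj} holds for the gains $(5\gamma,5\eps)$ in both directions, with constants $16/25$ and $20/25$. Proposition~\ref{prop:traj} supplies the SFs and proves the first order bound.

For the second, an SF from $\Sigma$ to a ROM gives~\eqref{eq:cover} for finitely supported $u$, by~\eqref{eq:energy} and time invariance. Coverage follows by density, so every ROM with $(\gamma,\eps)$-SFs in both directions is valid.
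\end{proof}

\begin{remark}\label{rem:rate}
The decay rate can be prescribed in this result. Suppose that $A/\sqrt\kappa$ is Schur, with $0<\kappa<1$. Apply the construction to $(A/\sqrt\kappa,B/\sqrt\kappa,C)$, and multiply the resulting $\hat A$ and $\tilde B$ by $\sqrt\kappa$. Theorem~\ref{thm:bisim} then holds for SFs in which $V(x^+,\hat x^+)$ is divided by $\kappa$ in~\eqref{eq:SF}. In particular, \eqref{eq:point} holds in both directions with this $\kappa$ and closeness gain $5\eps$.
\end{remark}

\subsection{Scalability Analysis}
The LMI~\eqref{eq:progA} has size $(\ell+1)(n+m+p)+n$, independently of $T$. The SDPs above have polynomial size, and feasibility is monotone in $\ell$, so $\ell_\star$ can be located by bisection once a feasible value is known. An efficient exact method for arbitrary outputs is unlikely to exist, even in the case $y=x$ considered in~\cite{Source}.

\begin{theorem}\label{thm:hard}
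Deciding whether a valid ROM of order one exists is NP-hard. This holds for known single-input systems with rational entries, Schur $A$, $C=I$, and $\theta=0$, where $\GG$ contains only the transfer matrix of the system, $\gamma_c=\gamma$, and $\eps_c=\eps=1$.
\end{theorem}

\begin{proof}
We reduce from the NP-complete problem \textsc{Partition}~\cite{GJ}: given a vector $\alpha$ of $r\ge8$ positive integers, decide whether $s^\top\alpha=0$ for some $s\in\{\pm1\}^r$.

\emph{Construction.}
Let $\sigma\coloneqq\sum_i\alpha_i$, $\iota\coloneqq1/(20r^2\sigma)$, and $N\coloneqq r+2$. Let $w_1,\dots,w_N$ be the vectors $e_1,\dots,e_r$ and $e_1\pm\alpha/(2\sigma)$. Each has Euclidean norm at least $1/2$ and $1$-norm at most $3/2$. Compute rational numbers $\tau_j>0$ with
\[
1/r-2\iota\le|w_j|^2-\tau_j^2\le1/r-\iota,
\]
and put $b_j\coloneqq w_j/\tau_j$. Then $\tau_j^2\le9/4$ and $|b_j|^2\le2$. For a unit vector $c$,
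\begin{equation}\label{eq:dist}
\dist(b_j,\R c)^2=\big(|w_j|^2-(c^\top w_j)^2\big)/\tau_j^2 .
\end{equation}
The polynomial curve
\[
b(\rho)\coloneqq\sum_{i=0}^{d-1}\binom di\rho^i(1-\rho)^{d-i}\,b_{1+\lfloor iN/d\rfloor},\qquad0\le\rho\le1,
\]
lies in the convex hull of $0,b_1,\dots,b_N$. By Hoeffding's inequality, its distance from $b_j$ at $\rho=(j-\frac12)/N$ is at most $4\sqrt2\exp(-d/(2N^2))$. Choose a polynomially bounded $d$ for which this is at most $\iota/7$, and a rational $\delta>0$ with $2d\delta^2\le\iota/6$. Define
\[
G(z)\coloneqq\Big(z^{-d-1}\,b\big(\tfrac14(2+z+z^{-1})\big),\ \delta z^{-1},\dots,\delta z^{-2d}\Big).
\]
Its last $2d$ outputs store the past inputs needed to update the first $r$. Thus $G$ has a rational realization of polynomial size with $C=I$ and nilpotent $A$. On the unit circle, $|G|^2\le3$. Set $\gamma\coloneqq9/\iota$.

\emph{A partition gives a ROM.}
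If $s^\top\alpha=0$, take $c=s/\sqrt r$ and the ROM $\hat x^+=\hat u/2$, $\hat y=(c,0)\hat x$. The input $u=0$ satisfies~\eqref{eq:traj} with constant $1/4$, so an SF exists. Since $(c^\top w_j)^2=1/r$ for all $j$, the quantities~\eqref{eq:dist} are at most $1-\iota/3$. By convexity, the squared distance of $G(z)$ from $\C(c,0)$ is at most $1-\iota/6$. Let the ROM reproduce the projection of $Gu$ onto that line. The left side of~\eqref{eq:cover} is then at most $(1-\iota/6+12/\gamma^2)\|u\|^2\le\|u\|^2$.

\emph{A ROM gives a partition.}
For a valid ROM of order one, apply~\eqref{eq:FDI} to the vectors $f$ orthogonal to $\hat C$. This gives $\dist(G(z),\C\hat C)\le1$. Keeping the first $r$ coordinates, we find a real unit vector $c$ with $\dist(b_j,\R c)\le1+\iota/7$ for all $j$. By~\eqref{eq:dist}, $(c^\top w_j)^2\ge1/r-3\iota$.

Put $c'\coloneqq\sqrt r\,c$, $s\coloneqq\operatorname{sign}c'$, and $\beta\coloneqq3r^2\iota$. The first $r$ inequalities and $|c'|^2=r$ give $|c_i'-s_i|\le\beta$ for all $i$. Also $|c'^\top w_j|\ge1-\beta$, and hence $|s^\top w_j|\ge1-5\beta/2$. For the last two vectors $w_j$, this implies $1-|s^\top\alpha|/(2\sigma)\ge1-5\beta/2$. Therefore $|s^\top\alpha|\le5\beta\sigma=3/4$, and the integer $s^\top\alpha$ is zero.
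\end{proof}

\subsection{Limitations}
The exact results optimize energy gains. They imply the pointwise bound~\eqref{eq:point}, but they do not minimize the resulting constant for persistent inputs, which also depends on $\kappa$. They do not allow a separate limit on the number of ROM inputs. With noisy data, optimality refers to linear interfaces and to quadratic SFs common to all consistent systems, and the finite coverage test~\eqref{eq:robust} may be conservative. The state must be measured. Finally, for a fixed number $p\ge2$ of outputs, we do not know whether the least order can be computed efficiently.

\section{Analytical Example}\label{sec:example}
The following example shows that neither the Hankel singular values nor the magnitude response alone gives the least order. For $n\ge3$, consider minimal realizations of
\[
G_1(z)=z^{-1}+\tfrac12z^{-n},\qquad G_2(z)=\tfrac12z^{-1}+z^{-n}.
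\]
On the unit circle, $|G_1|=|G_2|\in[\frac12,\frac32]$. Each system is known and undisturbed, and its ROM must cover it. Take $\gamma=\gamma_c=2$ and $0<\eps=\eps_c\le1/5$.

For $G_1$, the ROM $\hat G=0.8z^{-1}$ is valid. Indeed, the stable filter $0.8/(1+\frac12z^{1-n})$ gives exact tracking with gain at most $1.6<2$, so Proposition~\ref{prop:traj} applies. Coverage holds because $3/2\le2\cdot0.8$. Thus $\ell_\star=1$ for every $n$, however small $\eps$ is. In contrast, the $n\times n$ Hankel matrix of $G_1$ is a rank-one perturbation of half an orthogonal matrix, so its $(n-1)$th singular value is at least $1/2$. Every stable model of order at most $n-2$ driven by the same input therefore has $H_\infty$ error at least $1/2$~\cite{Glover}.

For $G_2$, no reduction is possible. We use the operators from the proof of Theorem~\ref{thm:bisim}. The polynomial $\frac12w+w^n$ has $n$ roots in the open unit disc, so $\ker\cT^*$ has dimension $n$. If a valid ROM had order below $n$, this kernel would contain a unit vector $f$ with $\cO^*f=0$. The Toeplitz operator with symbol $|\hat G|^2$ equals $\hat\cT\hat\cT^*+\cO\hat P\cO^*$. Hence~\eqref{eq:FDI} and~\eqref{eq:op} would give
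\[
\tfrac14\big(\tfrac14-\eps^2\big)\le\min_{|z|=1}|\hat G(z)|^2\le\|\hat\cT^*f\|^2\le\eps^2,
\]
which is false for $\eps\le1/5$. The system itself is a valid ROM, so $\ell_\star=n$.

\section{Conclusion}
For scalar outputs and energy gains, the joint design of a ROM, an SF, and an interface function has an exact convex formulation. It gives the least ROM order in the absence of noise and disturbances. In their presence, it gives the least order for each inner-loop certificate, and one computable certificate suffices up to a factor $\sqrt2$ in the gains and the uncertainty radius. With $p$ outputs the order is within a factor $p$, while the full-state problem is NP-hard. Open directions include a fixed number of outputs larger than one, peak-to-peak gains, and input--output data.

\begin{thebibliography}{99}

\bibitem{GP09} A.~Girard and G.~J. Pappas, ``Hierarchical control system design using approximate simulation,'' \emph{Automatica}, vol.~45, no.~2, pp.~566--571, 2009.

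\bibitem{Source} B.~Samari, H.~Sandberg, K.~H. Johansson, and A.~Lavaei, ``From noisy data to hierarchical control: A model-order-reduction framework,'' arXiv:2603.25057.

\bibitem{GP07} A.~Girard and G.~J. Pappas, ``Approximate bisimulation relations for constrained linear systems,'' \emph{Automatica}, vol.~43, no.~8, pp.~1307--1317, 2007.

\bibitem{RZ} M.~Rungger and M.~Zamani, ``Compositional construction of approximate abstractions of interconnected control systems,'' arXiv:1507.05014.

\bibitem{ZA} M.~Zamani and M.~Arcak, ``Compositional abstraction for networks of control systems: A dissipativity approach,'' arXiv:1608.01590.

\bibitem{SAZ} S.~W. Smith, M.~Arcak, and M.~Zamani, ``Approximate abstractions of control systems with an application to aggregation,'' arXiv:1809.03621.

\bibitem{NSS} Z.~Niu, M.~F. Shakib, and G.~Scarciotti, ``Bridging abstraction-based hierarchical control and moment matching: A conceptual unification,'' arXiv:2512.06875.

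\bibitem{NGS} Z.~Niu, A.~Girard, and G.~Scarciotti, ``Approximate simulation-based hierarchical control of nonlinear systems,'' arXiv:2604.20509.

\bibitem{Nonlinear} B.~Samari, H.~Sandberg, K.~H. Johansson, and A.~Lavaei, ``Data-driven model order reduction of nonlinear systems with noisy data,'' arXiv:2507.18131.

\bibitem{PSB} A.~Pirastehzad, A.~van~der Schaft, and B.~Besselink, ``Comparison of non-deterministic linear systems by $(\gamma,\delta)$-similarity,'' arXiv:2303.11015.

\bibitem{Glover} K.~Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Int. J. Control}, vol.~39, no.~6, pp.~1115--1193, 1984.

\bibitem{GH} R.~Ghane and B.~Hassibi, ``Scalar $H_\infty$ rational approximation is NP-hard,'' arXiv:2612.46146.

\bibitem{SLA} H.~Sandberg, A.~Lanzon, and B.~D.~O. Anderson, ``Model approximation using magnitude and phase criteria: Implications for model reduction and system identification,'' \emph{Int. J. Robust Nonlinear Control}, vol.~17, pp.~435--461, 2007.

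\bibitem{SMD} K.~C. Sou, A.~Megretski, and L.~Daniel, ``A quasi-convex optimization approach to parameterized model order reduction,'' \emph{IEEE Trans. Comput.-Aided Design Integr. Circuits Syst.}, vol.~27, no.~3, 2008.

\bibitem{KL} J.~Karlsson and A.~Lindquist, ``Stability-preserving rational approximation subject to interpolation constraints,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~7, 2008.

\bibitem{OS} A.~V. Oppenheim and R.~W. Schafer, \emph{Discrete-Time Signal Processing}. Prentice Hall, 1989.

\bibitem{vW} H.~J. van Waarde, M.~K. Camlibel, and M.~Mesbahi, ``From noisy data to feedback controllers: Nonconservative design via a matrix S-lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~1, pp.~162--175, 2022.

\bibitem{PT} I.~P\'olik and T.~Terlaky, ``A survey of the S-lemma,'' \emph{SIAM Review}, vol.~49, no.~3, pp.~371--418, 2007.

\bibitem{WT} J.~C. Willems and H.~L. Trentelman, ``On quadratic differential forms,'' \emph{SIAM J. Control Optim.}, vol.~36, no.~5, pp.~1703--1749, 1998.

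\bibitem{Dum} B.~Dumitrescu, \emph{Positive Trigonometric Polynomials and Signal Processing Applications}. Springer, 2007.

\bibitem{BB} T.~Ba\c{s}ar and P.~Bernhard, \emph{$H^\infty$-Optimal Control and Related Minimax Design Problems}, 2nd~ed. Birkh\"auser, 1995.

\bibitem{AD} W.~N. Anderson, Jr. and R.~J. Duffin, ``Series and parallel addition of matrices,'' \emph{J. Math. Anal. Appl.}, vol.~26, pp.~576--594, 1969.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.

\end{thebibliography}
\end{document}
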